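# OPTIMAL ACCURACY OF POLYNOMIAL INFORMATION CRITERIA FOR BAYES DECISIONS WITH MANY STATES

Claude

*Autonomous unpublished manuscript*

We consider Bayesian models with $n$ states and losses in $[0,1]$, and ask how accurately the Bayes risk is determined by information criteria which are polynomials of degree $d$ in the posterior probabilities. The quadratic entropy is such a criterion with $d=2$. The plug-in criterion has inaccuracy at most $\sqrt{\ln n/(2d)}$. We prove that, for the least favourable loss, all criteria of degree $d$ taken together improve on this by at most a constant factor, provided that $d\ge100$ and $(\ln d)^{C\ln\ln\ln d}\le\ln n\le d$ for an absolute constant $C$. For $d^A\le n\le e^d$ the lower bound holds with an exponent which tends to $1/2$ as $A\to\infty$. For every loss we also construct a concave polynomial entropy with inaccuracy $O(\ln n/\sqrt d)$. A by-product is a disjunctive normal form in $N$ variables with width $O(\ln^6N)$ and approximate degree of order $N$.

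*Keywords:* Bayes risk, general loss, quadratic entropy, polynomial entropies, plug-in criterion, Pólya urn, approximate degree

*Classification:* 62C10, 62B10, 41A10

## 1. INTRODUCTION

Morales and Vajda [12] compared information criteria of the form

$$H(\mathcal E)=\int_{\mathcal X}H(\pi_x)\,\mathrm dP(x),\tag{1}$$

where $P$ is the distribution of the observation in an experiment $\mathcal E$ and $\pi_x$ is the posterior distribution on a set $\Theta$ of $n$ states. They judged a criterion by the length of the interval to which it confines the Bayes error. Among the power entropies and their adjoints, their computations favour the quadratic entropy

$$H_2(\pi)=1-\sum_{\theta\in\Theta}\pi(\theta)^2\tag{2}$$

of Vajda [16]. They passed to general loss functions through the smallest and the largest positive loss. The resulting intervals for the Bayes risk use no other feature of the loss.

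One attraction of (2), stressed in [12], is that it needs only additions and multiplications. This suggests admitting every polynomial $H$ of a given degree $d$, adapting it to the loss, and asking for the best possible accuracy.

The polynomial class also has a statistical meaning. Its members (1) are exactly the expectations of functions of $d$ states drawn independently from the same posterior distribution. It therefore describes what can be learned from groups of $d$ repeated labels. It contains the power and adjoint power entropies of orders $2,\dots,d$, and the limiting risks of rules which use the labels of fewer than $d$ nearest neighbours (cf. Cover and Hart [9]).

Arbitrarily tight bounds for two states were given by Avi-Itzhak and Diep [1]. The recovery of a mixing distribution from groups of $d$ samples was studied by Li et al. [11] and by Tian, Kong and Valiant [15]. For fixed $n$, substituting empirical frequencies for $\pi$ gives accuracy of order $d^{-1/2}$, whereas Jackson's approximation theorem gives $O(1/d)$. Thus well chosen criteria are quadratically better than the plug-in criterion, with constants depending on $n$.

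We show that for general losses and many states this advantage disappears completely. If $d\ge100$ and $\ln n\ge(\ln d)^{C\ln\ln\ln d}$, then the inaccuracy of the best criterion for the least favourable loss has the exact order

$$\min\left\{1,\sqrt{\frac{\ln n}{d}}\right\}.\tag{3}$$

The lower bound is witnessed by a metric loss and by two experiments on which all criteria of degree $d$ agree. When $n$ is only a large power of $d$, we obtain (3) as a lower bound with a slightly larger exponent. We also show that concavity, on which the information processing law rests, costs at most a factor of order $\sqrt{\ln n}$ compared with (3).

The closest earlier lower bounds belong to the theory of Boolean functions. The approximate degree of such a function is the least degree of a polynomial which approximates it within $1/3$ at every point. For each $\delta>0$, Bun and Thaler [3] constructed disjunctive normal forms in $N$ variables with polylogarithmic width and approximate degree $\Omega(N^{1-\delta})$. Sherstov [14] achieved the same bound with constant width. A loss of $N^\delta$ is too large for (3), and our construction removes it at polylogarithmic width.

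We take from [3] and [14] the plan of raising the degree by repeated encoding. The link between approximate degree and secret sharing is due to Bogdanov et al. [2]. The new ingredient is an encoding step which loses only constant factors, whatever the size of the alphabet.

Sections 2–4 contain the definitions and the tools. The lower bounds are proved in Section 5 and the new entropies are constructed in Section 6.

## 2. GENERAL LOSS MODEL AND POLYNOMIAL CRITERIA

Let $n=|\Theta|\ge2$. A *loss function* is a mapping $L:\Theta\times\Theta\to[0,1]$ with $L(\theta,\theta)=0$. An experiment $\mathcal E$ is specified by the marginal distribution $P$ and the posterior distributions $\pi_x$. The *Bayes loss* and the *Bayes risk* are

$$L_B(\pi)=\min_{j\in\Theta}\sum_{\theta\in\Theta}L(\theta,j)\pi(\theta),\qquad R_B(\mathcal E)=\int_{\mathcal X}L_B(\pi_x)\,\mathrm dP(x).$$

A *criterion of degree $d$* is a real polynomial $H(\pi)$ of total degree at most $d$. It is an *entropy* if it is concave on the probability simplex and vanishes at the Dirac distributions. Symmetry is not required, since a general loss treats different states differently. Two experiments are *$d$-equivalent* if (1) takes the same value on both for every criterion of degree $d$. For $d\ge1$ they then have the same prior distribution.

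The *maximal inaccuracy* of $H$ is

$$MI(H,L)=\sup\{|R_B(\mathcal E)-R_B(\mathcal E')|:\ H(\mathcal E)=H(\mathcal E')\}.$$

We study

$$MI_{n,d}=\sup_L\ \inf_H\ MI(H,L),\tag{4}$$

where $H$ runs over the criteria of degree $d$. If $H$ is restricted to entropies, we write $MI^{\rm ent}_{n,d}$.

**Remark 2.1.** The pairs $(H(\mathcal E),R_B(\mathcal E))$ fill a compact convex set. The length of its section at a given value of $H$ is a nonnegative concave function of this value. For nonconstant $H$, the average inaccuracy in the sense of [12] therefore lies between $MI(H,L)/2$ and $MI(H,L)$, and our results apply to it as well.

Let $\theta_1,\theta_2,\dots$ be independent with distribution $\pi$. The *plug-in criterion* is the polynomial

$$H^{\rm pl}_d(\pi)=\mathsf E\min_{j\in\Theta}\frac1d\sum_{i=1}^dL(\theta_i,j).$$

The following estimate is classical.

**Theorem 2.1.** For every loss function, $MI(H^{\rm pl}_d,L)\le\sqrt{\ln n/(2d)}$.

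*Proof.* Let $Y_j$ be the expected loss of decision $j$ minus its empirical loss. Then $0\le L_B(\pi)-H_d^{\rm pl}(\pi)\le\mathsf E\max_jY_j$. Hoeffding's lemma gives $\mathsf Ee^{sY_j}\le e^{s^2/(8d)}$. Hence $\mathsf E\max_jY_j\le(\ln n)/s+s/(8d)$ for all $s>0$. Minimize over $s$ and integrate with respect to $P$. □

## 3. RELATIONS TO SAMPLING WITHOUT REPLACEMENT

Let $\Sigma$ be a finite set and let $h:\Sigma^d\to\mathbb R$, where $d\ge1$. For $y\in\Sigma^M$, denote by $U_h(y)$ the average of $h(y_{i_1},\dots,y_{i_d})$ over all $d$-tuples of distinct indices. The next bound does not depend on $|\Sigma|$, and its exponent is a small multiple of $d$ when $M$ is a large multiple of $d$.

**Theorem 3.1.** Suppose that $|\int h\,\mathrm d\pi^{\otimes d}|\le1$ for every distribution $\pi$ on $\Sigma$. Then for all $M\ge4d$ and $y\in\Sigma^M$,

$$|U_h(y)|\le\prod_{j=1}^{d-1}\frac{\sqrt M+\sqrt j}{\sqrt M-\sqrt j}\le\exp\left(\frac{2d^{3/2}}{\sqrt M}\right).\tag{5}$$

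*Proof.* Write $(z)_m=z(z+1)\cdots(z+m-1)$. Define

$$r(z)=\sum_{i_1,\dots,i_d=1}^Mh(y_{i_1},\dots,y_{i_d})\,\frac{\prod_{i=1}^M(z/M)_{m_i}}{(z)_d},$$

where $m_i$ is the number of occurrences of $i$ among $i_1,\dots,i_d$.

For $z>0$ the weights are the probabilities of a Pólya urn. Equivalently, $r(z)=\mathsf E\int h\,\mathrm d\pi^{\otimes d}$, where $\pi=\sum_iw_i\delta_{y_i}$ and $(w_1,\dots,w_M)$ has the Dirichlet distribution with all parameters $z/M$. Hence $|r(z)|\le1$ for $z>0$.

At $z=-M$ all terms with some $m_i\ge2$ vanish. The remaining weights equal $1/[M(M-1)\cdots(M-d+1)]$, so that $r(-M)=U_h(y)$.

The rational function $r$ is finite at $0$ and at infinity. Its only possible poles are simple and lie at $-1,\dots,-(d-1)$. Therefore

$$f(\zeta)=r(-\zeta^2)\prod_{j=1}^{d-1}\frac{\zeta-\sqrt j}{\zeta+\sqrt j}$$

has no pole in the closed right half-plane or at infinity. On the imaginary axis $|f|\le1$. The maximum principle gives $|f(\sqrt M)|\le1$, which is the first inequality in (5).

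The second follows from $\ln\frac{1+u}{1-u}\le3u$ for $0\le u\le1/2$ and from $\sum_{j<d}\sqrt j\le\frac23d^{3/2}$. □

**Remark 3.1.** By duality, (5) bounds the total variation in a signed de Finetti representation (cf. Kerns and Székely [10]). Treating an expectation as an algebraic function of a resampling parameter is an idea used by Zhandry [17] and Chailloux [5].

## 4. CONCEALMENT SCHEMES

In this section we construct two distributions of words which are separated by short patterns but not by functions of low degree.

For real $D\ge0$, a function on $\Sigma^N$ has *degree at most $D$* if it is a sum of functions each depending on at most $D$ letters. A *pattern of width $W$* prescribes the letters at some $W$ positions. We write $\|f\|$ for the maximum of $|f|$ over all words.

A *scheme* consists of two distributions $\mu^+,\mu^-$ on $\Sigma^N$ and a family of patterns of a common width $W$. We call $N$ its *length*. It has *gap* $\gamma>0$, *order* $D$ and *defect* $\varepsilon$ if the following conditions hold.

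(i) Every word in the support of $\mu^+$ matches some pattern.

(ii) Every word in the support of $\mu^-$ differs from every pattern in at least $\gamma W$ positions.

(iii) Every $f$ of degree at most $D$ satisfies $|\int f\,\mathrm d\mu^+-\int f\,\mathrm d\mu^-|\le\varepsilon\|f\|$.

The aim is to make $D$ proportional to $N$ while $W/N$ is small. The following step preserves $W/N$ and reduces the ratio $N/D$ when this ratio is large.

**Lemma 4.1.** Suppose that a scheme has $D\ge1$ and $N/D\ge2^{18}$, and let $k\ge2$ be an integer. Then there is a scheme with

$$N'=kN,\qquad W'=kW,\qquad\gamma'=\Big(1-\frac1k\Big)\gamma,\qquad D'=\frac14D^{5/6}N^{1/6},$$

$$2+\varepsilon'=(2+\varepsilon)(1+e^{-D/2}),\qquad|\Sigma'|\le(N')^2|\Sigma|.$$

Moreover, $D'\ge2D$ and $N'/D'=4k(N/D)^{5/6}\ge2^{18}$.

*Proof.* The last assertion is a direct calculation.

(I) Let $\mathbb F$ be the field whose size is the least power of two exceeding $\max\{|\Sigma|,k\}$. Regard $\Sigma$ as a subset of $\mathbb F$, and fix distinct nonzero $\xi_1,\dots,\xi_k\in\mathbb F$. To encode $x\in\Sigma^N$, choose independent uniform slopes $s_1,\dots,s_N\in\mathbb F$ and form the $kN$ *shares*

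$$(i,\ j,\ x_i+s_i\xi_j),\qquad1\le i\le N,\quad1\le j\le k.$$

This is the secret sharing of Shamir [13] with threshold two. Arrange the shares in uniformly random order, and call the resulting word $Y$. Its alphabet $\Sigma'$ has $N'|\mathbb F|\le(N')^2|\Sigma|$ letters. The new distributions are the laws of $Y$ when $x$ has distribution $\mu^+$ or $\mu^-$.

A new pattern is obtained from an old pattern $(c_i:i\in I)$ by choosing arbitrary slopes $s_i'$ and placing the $kW$ letters $(i,j,c_i+s_i'\xi_j)$ at arbitrary distinct positions. Condition (i) is clearly preserved.

If $c_i\ne x_i$, the affine functions $c_i+s_i'\xi$ and $x_i+s_i\xi$ agree in at most one point. At least $k-1$ of the corresponding letters of the pattern then occur nowhere in $Y$. This proves (ii).

(II) Let $f$ be a function of degree at most $D'$ on the new words, with $\|f\|\le1$. Put $d=\lfloor D'\rfloor$. Write $f(y)=\sum_Tf_T(y_T)$, where each $T$ is a $d$-tuple of distinct positions, and let $h=\sum_Tf_T$, regarded as a function of $d$ letters.

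Every exchangeable random word $Z$ satisfies $\mathsf Ef(Z)=\mathsf Eh(Z_1,\dots,Z_d)$. Taking independent identically distributed letters, we see that $h$ fulfils the assumption of Theorem 3.1.

Put $M=\lfloor\sqrt{ND}/2\rfloor$. Then $N'\ge M\ge\sqrt{ND}/4\ge4D'$, and (5) gives

$$\|U_h\|\le\exp\left(\frac{2\cdot\frac18D^{5/4}N^{1/4}}{\frac12(ND)^{1/4}}\right)=e^{D/2}.\tag{6}$$

Since $Y$ is exchangeable for each fixed $x\in\Sigma^N$,

$$g(x):=\mathsf E[f(Y)\mid x]=\mathsf E[U_h(Y_1,\dots,Y_M)\mid x].$$

(III) Call an index $i$ *exposed* if at least two of its shares occur among $Y_1,\dots,Y_M$. This depends only on the random order. Let $\mathcal G$ be the event that at most $D$ indices are exposed, and put $m=\lfloor D\rfloor+1$. A union bound gives

$$\mathsf P(\mathcal G^c)\le\binom Nm\binom k2^m\Big(\frac M{kN}\Big)^{2m}\le\Big(\frac{eM^2}{2Nm}\Big)^m\le\Big(\frac e8\Big)^m\le e^{-D}.\tag{7}$$

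The field component of a single share is uniform whatever $x_i$ is. Given the order, the expectation of $U_h(Y_1,\dots,Y_M)$ therefore depends only on the letters $x_i$ with exposed $i$. It follows that

$$g_0(x)=\mathsf E[\mathbf 1_{\mathcal G}\,U_h(Y_1,\dots,Y_M)\mid x]$$

has degree at most $D$. By (6) and (7), $\|g-g_0\|\le e^{-D/2}$, and so $\|g_0\|\le1+e^{-D/2}$. Condition (iii) for the old scheme now yields

$$\Big|\int g\,\mathrm d\mu^+-\int g\,\mathrm d\mu^-\Big|\le\varepsilon(1+e^{-D/2})+2e^{-D/2}=\varepsilon'.$$

This is (iii) for the new scheme. □

The alphabet can be reduced to two letters at a constant cost in $\gamma$ and $D/N$.

**Lemma 4.2.** Given a scheme, let $b$ be a positive multiple of $100$ with $2^{b/10}\ge\max\{|\Sigma|,N\}$. Then there is a binary scheme with length $bN$, width $bW$, gap $\gamma/10$, order $bD/100$, defect $\varepsilon$ and at most $2^{bW/2}$ patterns.

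The proof uses a standard coding argument and is given in Appendix A.

**Theorem 4.1.** Let $t\ge20$, $\rho\ge2^{18}$ and $k_1,\dots,k_\ell\ge2$ be integers, and put $k_*=k_1\cdots k_\ell$. Let $b$ be a multiple of $100$ with

$$b\ge10(2\ell+1)\log_2(\rho tk_*).\tag{8}$$

Then there is a binary scheme with at most $2^{W/2}$ patterns, defect at most $10^{-3}$, and

$$W=2tk_*b,\qquad N=\frac{\rho W}2\le2^W,\qquad\gamma=\frac1{20}\prod_{i=1}^\ell\Big(1-\frac1{k_i}\Big),$$

$$\frac ND=100\,\rho^{(5/6)^\ell}\prod_{i=1}^\ell(4k_i)^{(5/6)^{\ell-i}}.\tag{9}$$

*Proof.* Take a field with more than $2t$ and at most $4t$ elements, and distinct nonzero elements $\xi_1,\dots,\xi_{2t}$. Consider the word

$$(p(\xi_1),\dots,p(\xi_{2t}),0,\dots,0)$$

of length $\rho t$. Here $p$ is a uniformly random polynomial of degree at most $t$, with $p(0)=1$ under $\mu^+$ and $p(0)=0$ under $\mu^-$. The patterns are the initial segments of length $2t$ which are possible under $\mu^+$.

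Distinct polynomials agree in at most $t$ points, so the gap is $1/2$. Any $t$ of the values $p(\xi_i)$ are independent and uniform under both distributions, so the scheme has order $t$ and defect $0$.

Apply Lemma 4.1 successively with $k_1,\dots,k_\ell$. After $i$ steps the order is at least $20\cdot2^i$. The final defect therefore satisfies

$$2+\varepsilon\le2\prod_{i\ge0}\big(1+e^{-10\cdot2^i}\big)<2+10^{-3}.$$

The final length is $\rho tk_*$, and the alphabet has at most $(\rho tk_*)^{2\ell+1}$ letters. By (8), Lemma 4.2 applies and gives the stated parameters. In particular, $N\le b\,2^{b/10}\le2^W$. □

**Corollary 4.1.** There is a constant $c>0$ such that, for all sufficiently large $N$, some disjunctive normal form in $N$ variables has width $O(\ln^6N)$ and approximate degree at least $cN$.

*Proof.* Take $t=20$, $k_i=2$, $\ell=\lceil6\ln\ln\rho\rceil$ and the least admissible $b$. Then $(5/6)^\ell\le1/\ln\rho$, so that $N/D\le100e\cdot8^6$. Also $W=O(2^\ell\ell\ln\rho)=O(\ln^6N)$.

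The disjunction of all patterns equals $1$ on the support of $\mu^+$ and $0$ on the support of $\mu^-$. If $f$ approximates it within $1/3$, then $\|f\|\le4/3$ and the two integrals of $f$ differ by at least $1/3$. By (iii), the degree of $f$ exceeds $D$.

The lengths obtained for consecutive $\rho$ have bounded ratios. The remaining values of $N$ are therefore covered by adding unused variables. □

## 5. INACCURACIES OF POLYNOMIAL CRITERIA

We now turn schemes into decision problems. Observing one randomly chosen letter of the word would separate the Bayes risks only by an amount of order $W/N$. Spreading each letter over all states gives $\sqrt{W/N}$. A related Fourier encoding is used in lower bounds for quantum mean estimation (cf. [8]).

**Lemma 5.1.** Suppose that a binary scheme has $m-1$ patterns and $\varepsilon\le\gamma\le1/2$. Let $n\ge8(N^2+mN+1)+m$. Then there are a metric loss on $n$ states with values in $\{0,\frac12,\frac34,1\}$ and two $\lfloor D/2\rfloor$-equivalent experiments $\mathcal E^\pm$ with

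$$R_B(\mathcal E^-)-R_B(\mathcal E^+)\ge\frac\gamma7\sqrt{\frac WN}.$$

*Proof.* (I) Use the alphabet $\{-1,1\}$. Represent a pattern by a vector $a\in\{-1,0,1\}^N$ with $W$ nonzero entries. Let $\mathcal A$ consist of these vectors and the zero vector, and put

$$v(x)=\max_{a\in\mathcal A}\frac{\langle a,x\rangle}W\in[0,1].$$

Then $v=1$ on the support of $\mu^+$ and $v\le1-2\gamma$ on the support of $\mu^-$.

For uniform $y\in\{-1,1\}^N$ and $\operatorname{sgn}0=0$, symmetry gives

$$\mathsf E\,y_iy_j=\delta_{ij},\qquad\mathsf E\,y_j\operatorname{sgn}\langle a,y\rangle=\frac{\omega a_j}W,\qquad\text{where }\ \omega=\mathsf E|y_1+\dots+y_W|.\tag{10}$$

The last sum has second moment $W$ and fourth moment at most $3W^2$. Hence $\omega\ge\sqrt{W/3}$ by Hölder's inequality.

By Carathéodory's theorem, the equalities (10) also hold, with the same $\omega$, under a distribution on at most $N^2+mN+1$ points. Their integrands are even in $y$. After symmetrization they hold under a distribution $Q$ on at most twice as many points, with $Q(-y)=Q(y)$.

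For $x\in\{-1,1\}^N$ define

$$\pi_x(y)=\frac{Q(y)}2\Big(1+\frac{\langle x,y\rangle}{\sqrt N}\Big)^2.\tag{11}$$

Odd functions have $Q$-mean zero. By (10), $\pi_x$ is thus a probability distribution, and

$$\sum_y\pi_x(y)\operatorname{sgn}\langle a,y\rangle=\frac{\omega\langle a,x\rangle}{W\sqrt N}.$$

(II) Split each point of the support of $Q$ into four equally probable copies. Let $\Theta$ consist of these copies, the elements of $\mathcal A$, and enough further states to make $|\Theta|=n$. Only the copies carry posterior probability. For a copy $y$ and $a\in\mathcal A$ put

$$L(y,a)=L(a,y)=\tfrac34-\tfrac14\operatorname{sgn}\langle a,y\rangle.$$

Put $L=1$ for all other pairs of distinct states. This is a metric, because it is symmetric and its off-diagonal values lie in $[\frac12,1]$.

No state has probability above $1/4$. A decision outside $\mathcal A$ therefore has expected loss at least $3/4$, which is the expected loss of the zero vector. Hence

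$$L_B(\pi_x)=\frac34-\frac{\omega}{4\sqrt N}\,v(x)\qquad\text{for all }x\in\{-1,1\}^N.\tag{12}$$

(III) By (iii) and the Hahn–Banach theorem, there is a signed measure $\sigma$ of total variation at most $\varepsilon$ which agrees with $\mu^+-\mu^-$ on all functions of degree at most $D$. These include the constants, so its positive and negative parts $\sigma^\pm$ have a common mass $u\le\varepsilon/2$. The distributions

$$P^+=\frac{\mu^++\sigma^-}{1+u},\qquad P^-=\frac{\mu^-+\sigma^+}{1+u}$$

give equal integrals to all functions of degree at most $D$.

Let $\mathcal E^\pm$ have marginal distributions $P^\pm$ and posterior distributions (11). If $H$ has degree at most $D/2$, then $H(\pi_x)$ has degree at most $D$ in $x$. So the experiments are $\lfloor D/2\rfloor$-equivalent. Finally,

$$\int v\,\mathrm dP^+-\int v\,\mathrm dP^-\ge\frac{2\gamma-u}{1+u}\ge\gamma.$$

The assertion follows from (12) and $4\sqrt3<7$. □

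**Remark 5.1.** If strictly positive priors are required, mix both experiments, with weight $1/2$, with an experiment whose posterior is always uniform. This preserves their equivalence and halves the difference of the risks.

**Theorem 5.1.** There are absolute constants $c_1,C_1>0$ with the following property. Let $\ell\ge4$, $d\ge2$ and $n$ be integers such that

$$\ell^{C_1\ell}\ln d\le\ln n\le d.\tag{13}$$

Then there are a metric loss on $n$ states and two $d$-equivalent experiments whose Bayes risks differ by at least

$$c_1\Big(\frac{\ln n}d\Big)^{\frac12+(5/6)^\ell}.\tag{14}$$

In particular, (14) is a lower bound for $MI_{n,d}$.

*Proof.* Put $\lambda=\ln n$, $\beta=(5/6)^\ell<1/2$ and $k_i=(\ell-i+2)^2$. The large $k_i$ come first, where they have little weight in (9). Since $\prod_{j\ge2}(1-j^{-2})=1/2$, Theorem 4.1 gives

$$\gamma\ge\frac1{40},\qquad\frac ND\le A_0\rho^\beta,\qquad\text{where }\ A_0=100\prod_{j\ge0}\big(4(j+2)^2\big)^{(5/6)^j}<\infty.$$

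It remains to choose $\rho$, $b$ and $t$. Put

$$A_1=\max\{2^{18},16A_0\},\qquad\rho=\big\lceil(A_1d/\lambda)^{1/(1-\beta)}\big\rceil.$$

Let $b$ be the least multiple of $100$ with $b\ge10(2\ell+1)\log_2(\rho dk_*)$.

We have $k_*=((\ell+1)!)^2\le\ell^{2\ell}$ and $\rho\le2(A_1d)^2$, so that $b=O(\ell^3\ln d)$. If $C_1$ is large enough, (13) therefore gives $80k_*b\le\lambda$. Thus

$$t=\lfloor\lambda/(4k_*b)\rfloor$$

satisfies $20\le t\le d$, and (8) holds. The resulting scheme has $\lambda/4\le W\le\lambda/2$ and

$$D\ge\frac{\rho^{1-\beta}W}{2A_0}\ge\frac{A_1d}{8A_0}\ge2d.$$

Since $N,m\le2^W$, Lemma 5.1 needs at most $25\cdot4^W\le e^{2W}\le n$ states. It provides $d$-equivalent experiments whose risks differ by at least $\frac1{280}\sqrt{2/\rho}$. To obtain (14), use

$$\rho\le2A_1^2(d/\lambda)^{1/(1-\beta)}\qquad\text{and}\qquad\frac1{2(1-\beta)}\le\frac12+\beta.\qquad\square$$

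**Theorem 5.2.** There are absolute constants $c,C>0$ such that, whenever $d\ge100$ and $\ln n\ge(\ln d)^{C\ln\ln\ln d}$,

$$c\,\min\left\{1,\sqrt{\frac{\ln n}d}\right\}\le MI_{n,d}\le\min\left\{1,\sqrt{\frac{\ln n}{2d}}\right\}.$$

The lower bound is witnessed by a metric loss and a pair of $d$-equivalent experiments.

*Proof.* The upper bound follows from Theorem 2.1 and $0\le R_B\le1$.

If $\ln n\le d$, take $\ell=\lceil6\ln\ln d\rceil$. Then $\ell^{C_1\ell}\ln d\le(\ln d)^{C\ln\ln\ln d}$ for sufficiently large $C$, so (13) holds. Since $(5/6)^\ell\le1/\ln d$, the quantity (14) is at least $(c_1/e)\sqrt{\ln n/d}$.

If $\ln n>d$, apply Theorem 5.1 with $\ell=4$ and with the degree $\lceil\ln n\rceil$ in place of $d$. Condition (13) holds because a large $C$ forces $n$ to be large. The experiments obtained are $d$-equivalent, and their risks differ by at least $c_1/2$. □

**Conclusion 5.1.** In the range of Theorem 5.2 the plug-in criterion is optimal, up to a constant factor, for the least favourable loss. Knowledge of the entire joint distribution of $d$ repeated labels does not improve the order of accuracy. Neither does knowledge of the limiting risks of all rules using the labels of fewer than $d$ nearest neighbours.

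**Conclusion 5.2.** Fixing $\ell$ in Theorem 5.1, we find for each $\delta>0$ a number $A$ such that

$$MI_{n,d}\ge c_1(\ln n/d)^{1/2+\delta}\qquad\text{whenever }d\ge2\text{ and }d^A\le n\le e^d.$$

Some lower restriction on $n$ is necessary, because $MI_{n,d}=O(1/d)$ for fixed $n$. The exact order between fixed $n$ and the range of Theorem 5.2 is not determined here.

## 6. POLYNOMIAL ENTROPIES IN THE GENERAL MODEL

The plug-in criterion is the Bernstein polynomial of $L_B$. For three or more states, Bernstein polynomials of concave functions need not be concave (cf. Chang and Davis [6]). Theorem 2.1 therefore gives no bound for $MI_{n,d}^{\rm ent}$. To obtain an entropy, we start from the logarithmic potential of the multiplicative weights method (cf. [4]) and add a bounded correction.

Fix $d\ge4$. In this section we put

$$N=d-2,\qquad\eta=\frac1{50\sqrt N},\qquad a_j(\theta)=1-L(\theta,j).$$

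For a finite sequence $S$ of states define

$$Z(S)=\sum_{j\in\Theta}\prod_{\theta\in S}(1+\eta a_j(\theta)),\qquad q_S(j)=\frac{\prod_{\theta\in S}(1+\eta a_j(\theta))}{Z(S)},$$

$$\kappa_S(\theta,\theta')=\sum_jq_S(j)a_j(\theta)a_j(\theta'),\qquad M_S=\sum_{r\ge1}4^{-r}\kappa_S^r.$$

Products, powers and other functions of kernels are taken entrywise. For a kernel $K$ and vectors $x,y$ we write $K[x,y]=\sum K(\theta,\theta')x(\theta)y(\theta')$ and $K[x]=K[x,x]$. The symbol $\preceq$ denotes the positive semidefinite order. By Schur's product theorem, inequalities between positive semidefinite kernels can be multiplied entrywise.

Let $S_i=(\theta_1,\dots,\theta_i)$ be a sample from $\pi$. Put

$$F_i(\pi)=\mathsf E\ln Z(S_i),\qquad G(\pi)=\mathsf E\,M_{S_N}[\pi],\qquad\Phi=F_N+F_{N+1}+\frac G{600}.$$

Then $\Phi$ is a polynomial of degree at most $d$.

**Lemma 6.1.** The polynomial $\Phi$ is convex on the probability simplex.

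*Proof.* Fix a vector $x$ with $\sum_\theta x(\theta)=0$. Write $S\theta$ for the sequence $S$ followed by $\theta$. The second derivatives in direction $x$ are

$$F_i''=i(i-1)\,\mathsf E\sum_{\theta,\theta'}x(\theta)x(\theta')\ln Z(S_{i-2}\theta\theta'),$$

$$G''=\mathsf E\Big\{2M_{S_N}[x]+4N\sum_\theta x(\theta)M_{S_{N-1}\theta}[x,\pi]+N(N-1)\sum_{\theta,\theta'}x(\theta)x(\theta')M_{S_{N-2}\theta\theta'}[\pi]\Big\}.$$

We estimate the integrands for a fixed sample. Put $X=M_{S_N}[x]^{1/2}$. Let $S$ be either $S_{N-1}$ or $S_{N-2}$, and abbreviate $q=q_S$ and $\kappa=\kappa_S$.

(I) Since $q\le(1+\eta)^2q_{S_N}$, we have

$$\kappa^r[x]\le(1+\eta)^{2r}4^rX^2\le9^rX^2,\qquad r\ge1.\tag{15}$$

Put $\bar a=\sum_jq(j)a_j$ and $u_j=(1+\eta a_j)/(1+\eta\bar a)$. Then $\sum_jq(j)\,u_j\otimes u_j=1+K$, where

$$K(\theta,\theta')=\frac{\eta^2\big(\kappa(\theta,\theta')-\bar a(\theta)\bar a(\theta')\big)}{(1+\eta\bar a(\theta))(1+\eta\bar a(\theta'))}.$$

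This kernel is positive semidefinite and $|K|\le\eta^2$. Both $\bar a\otimes\bar a$ and $\kappa-\bar a\otimes\bar a$ lie between $0$ and $\kappa$ in the order $\preceq$. Hence

$$K^s[x]\le\eta^{2s}\kappa^s[(1+\eta\bar a)^{-s}x]\qquad\text{and}\qquad\kappa^s[\bar a^ix]\le\kappa^{s+i}[x].$$

Expand $(1+\eta\bar a)^{-s}$ in powers of $\bar a$. The triangle inequality and (15) give, for $s\ge1$,

$$K^s[x]^{1/2}\le\eta^s\sum_{i\ge0}\binom{s+i-1}i\eta^i3^{s+i}X=\Big(\frac{3\eta}{1-3\eta}\Big)^sX\le(4\eta)^sX.$$

Define $T=\sum_{s\ge1}3^sK^s[x]$. It follows that

$$0\le T-3K[x]\le\sum_{s\ge2}(48\eta^2)^sX^2\le4608\,\eta^4X^2.\tag{16}$$

Constant kernels vanish on $x$. Every power series $f$ with nonnegative coefficients and $f(1/3)<\infty$ therefore satisfies

$$f(K)[x]\le f(1/3)\,T.\tag{17}$$

(II) We have

$$Z(S\theta\theta')=Z(S)\,(1+\eta\bar a(\theta))\,(1+\eta\bar a(\theta'))\,(1+K(\theta,\theta')).$$

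Terms depending on only one of $\theta,\theta'$ vanish on $x$. By (16),

$$\sum_{\theta,\theta'}x(\theta)x(\theta')\ln Z(S\theta\theta')\ge K[x]-\sum_{s\ge2}K^s[x]\ge\frac T3-2304\,\eta^4X^2.\tag{18}$$

For $J=(j_1,\dots,j_r)$, let $q(J)$, $a_J$ and $u_J$ denote the products over the components of $J$. Since $q_{S\theta}(j)=q(j)u_j(\theta)$,

$$\sum_\theta x(\theta)\kappa_{S\theta}^r[x,\pi]=\sum_Jq(J)\langle u_J,x\rangle\langle a_J,x\rangle\langle a_J,\pi\rangle.$$

By the Cauchy–Schwarz inequality, (15) and (17), the absolute value of this sum is at most

$$\big((1+K)^r[x]\ \kappa^r[x]\big)^{1/2}\le(4/3)^{r/2}3^rX\sqrt T.$$

Summation with the weights $4^{-r}$ gives

$$\Big|\sum_\theta x(\theta)M_{S\theta}[x,\pi]\Big|\le7X\sqrt T.\tag{19}$$

Next, $q_{S\theta\theta'}(j)=q(j)u_j(\theta)u_j(\theta')/(1+K(\theta,\theta'))$. As a kernel in $(\theta,\theta')$, the quantity $\kappa^r_{S\theta\theta'}[\pi]$ thus equals $B_r(1+K)^{-r}$, where

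$$0\preceq B_r=\sum_Jq(J)\langle a_J,\pi\rangle^2\,u_J\otimes u_J\preceq(1+K)^r.$$

Expanding $(1+K)^{-r}$ and using (17), we get

$$\big|\big(B_r(1+K)^{-r}\big)[x]\big|\le\Big(\frac{1+K}{1-K}\Big)^r[x]\le2^rT.$$

Consequently,

$$\Big|\sum_{\theta,\theta'}x(\theta)x(\theta')M_{S\theta\theta'}[\pi]\Big|\le T.\tag{20}$$

(III) Let $T_1$ and $T_2$ be the values of $T$ for $S_{N-1}$ and $S_{N-2}$. Since $4608N^2\eta^4<1/600$, inequality (18) gives

$$F_N''+F_{N+1}''\ge\mathsf E\Big\{\frac{N^2T_1}3+\frac{N(N-1)T_2}3-\frac{X^2}{600}\Big\}.$$

By (19), (20) and $28NX\sqrt{T_1}\le X^2+196N^2T_1$,

$$G''\ge\mathsf E\{X^2-196N^2T_1-N(N-1)T_2\}.$$

As $196/600<1/3$, we conclude that $\Phi''\ge0$. □

**Theorem 6.1.** For every loss function on $n\ge2$ states and every $d\ge4$ there is an entropy $H$ of degree $d$ such that

$$|H(\mathcal E)-R_B(\mathcal E)|\le\frac{75\ln n}{\sqrt d}\qquad\text{for all experiments }\mathcal E.$$

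Consequently, $MI_{n,d}^{\rm ent}\le150\ln n/\sqrt d$.

*Proof.* Put $V(\pi)=1-L_B(\pi)=\max_j\langle a_j,\pi\rangle$. Keeping one term of $Z$ and using $\ln(1+u)\ge u-u^2/2$, we get $F_i\ge i\eta V-i\eta^2/2$. By Jensen's inequality,

$$F_i\le\ln\sum_j(1+\eta\langle a_j,\pi\rangle)^i\le\ln n+i\eta V.$$

Also $0\le G\le1/3$. The polynomial $H_0=1-\Phi/((2N+1)\eta)$ is concave by Lemma 6.1, and

$$-\frac{2\ln n+1/1800}{(2N+1)\eta}\le H_0-L_B\le\frac\eta2.$$

This interval has length at most $51\ln n/\sqrt N\le75\ln n/\sqrt d$. It contains each value $H_0(\delta_\theta)$, because $L_B(\delta_\theta)=0$. Hence

$$H(\pi)=H_0(\pi)-\sum_\theta\pi(\theta)H_0(\delta_\theta)$$

is an entropy with $|H-L_B|\le75\ln n/\sqrt d$. Integration with respect to $P$ completes the proof. □

**Conclusion 6.1.** For every loss, the Bayes risk is determined within $\epsilon\in(0,1)$ by a polynomial entropy of degree $O(\epsilon^{-2}\ln^2n)$. If $d\to\infty$ with $\ln n/\ln d\to\infty$ and $\ln n=d^{o(1)}$, then Theorems 5.1 and 6.1 show that both $MI_{n,d}$ and $MI^{\rm ent}_{n,d}$ equal $d^{-1/2+o(1)}$. Whether entropies need the additional factor $\sqrt{\ln n}$ remains open.

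## APPENDIX A.

Here we prove Lemma 4.2, using secret sharing by random linear codes (cf. Chen et al. [7]).

Put $r=b/10$. There are binary $b\times r$ matrices $G_1,G_2$ with the following properties.

(a) For all $(c,s)\in\mathbb F_2^r\times\mathbb F_2^r$ other than $(0,0)$, the vector $G_1c+G_2s$ has at least $b/10$ nonzero entries.

(b) Any $b/100$ rows of $G_2$ are linearly independent.

Indeed, choose the matrices uniformly at random, and let $h_2$ be the binary entropy function in bits. By union bounds, (a) fails with probability at most $2^{2r+(h_2(0.1)-1)b}\le2^{-0.33b}$, and (b) fails with probability at most $2^{h_2(0.01)b-r}\le2^{-0.019b}$. For $b\ge100$ the sum is less than one.

Regard $\Sigma$ as a subset of $\mathbb F_2^r$. Encode a word by replacing each letter $x_i$ with the block $G_1x_i+G_2s_i$, where the $s_i$ are independent and uniform. Form the new patterns from the old ones in the same way, with all possible choices of the $s_i$.

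There are at most $(N2^{2r})^W\le2^{3rW}\le2^{bW/2}$ new patterns. Condition (i) is preserved, and (a) gives condition (ii) with gap $\gamma/10$.

A function of at most $bD/100$ bits involves more than $b/100$ bits in at most $D$ blocks. By (b), the bits which it involves in the other blocks are independent and uniform for every $x$. Its average over the encoding thus depends on at most $D$ letters of $x$.

Averaging therefore maps functions of degree at most $bD/100$ to functions of degree at most $D$, and it does not increase the norm. This proves (iii) with the same defect. □

## REFERENCES

[1] H. Avi-Itzhak and T. Diep: Arbitrarily tight upper and lower bounds on the Bayesian probability of error. IEEE Trans. Pattern Anal. Machine Intell. *18* (1996), 89–91.

[2] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson: Bounded indistinguishability and the complexity of recovering secrets. In: Proc. CRYPTO 2016.

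[3] M. Bun and J. Thaler: A nearly optimal lower bound on the approximate degree of AC⁰. In: Proc. 58th IEEE Symp. on Foundations of Computer Science, 2017.

[4] N. Cesa-Bianchi and G. Lugosi: Prediction, Learning, and Games. Cambridge University Press, Cambridge 2006.

[5] A. Chailloux: A note on the quantum query complexity of permutation symmetric functions. In: Proc. Innovations in Theoretical Computer Science, 2019.

[6] G. Chang and P. J. Davis: The convexity of Bernstein polynomials over triangles. J. Approx. Theory *40* (1984), 11–28.

[7] H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan: Secure computation from random error correcting codes. In: Proc. EUROCRYPT 2007.

[8] A. Cornelissen, Y. Hamoudi, and S. Jerbi: Near-optimal quantum algorithms for multivariate mean estimation. In: Proc. 54th ACM Symp. on Theory of Computing, 2022.

[9] T. M. Cover and P. E. Hart: Nearest neighbor pattern classification. IEEE Trans. Inform. Theory *13* (1967), 21–27.

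[10] G. J. Kerns and G. J. Székely: De Finetti's theorem for abstract finite exchangeable sequences. J. Theoret. Probab. *19* (2006), 589–608.

[11] J. Li, Y. Rabani, L. J. Schulman, and C. Swamy: Learning arbitrary statistical mixtures of discrete distributions. In: Proc. 47th ACM Symp. on Theory of Computing, 2015. arXiv:1504.02526.

[12] D. Morales and I. Vajda: Generalized information criteria for Bayes decisions. Kybernetika *48* (2012), 714–749.

[13] A. Shamir: How to share a secret. Comm. ACM *22* (1979), 612–613.

[14] A. A. Sherstov: The approximate degree of DNF and CNF formulas. In: Proc. 54th ACM Symp. on Theory of Computing, 2022.

[15] K. Tian, W. Kong, and G. Valiant: Learning populations of parameters. In: Advances in Neural Information Processing Systems *30*, 2017. arXiv:1709.02707.

[16] I. Vajda: Bounds on the minimal error probability and checking a finite or countable number of hypotheses. Inform. Transmission Problems *4* (1968), 9–17.

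[17] M. Zhandry: How to construct quantum random functions. In: Proc. 53rd IEEE Symp. on Foundations of Computer Science, 2012.
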